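# Quantum $k$-means++ with a Near-Optimal Number of QRAM Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah and Jaiswal implemented $k$-means++ on amplitude-encoded data with $\tilde O(\zeta^2k^2)$ QRAM calls, where $\zeta$ is the aspect ratio. We determine how far this count can be lowered. For $N\ge 2k$ points with norms at most $\zeta$ and pairwise distances in $[1,\zeta]$, we implement noisy $k$-means++ with $\tilde O(\zeta k)$ calls, independently of $N$ and of the dimension. Conversely, in high dimension and once $k$ and $\zeta^2/\alpha$ exceed an absolute constant, choosing $k$ data points that give an $\alpha$-approximation takes $\Omega(\zeta k/\sqrt\alpha)$ calls, for every $N\ge2k$. Under the same conditions, algorithms that see the data only through pairwise distances need $\Omega(\zeta k^{3/2}/\sqrt\alpha)$ calls on some datasets, so accelerating the earlier approach cannot give our bound. Our algorithm stores the centers as quantum states, reuses them inside Grover searches, and replaces only the states that a search may have disturbed. The optimality concerns calls and not running time.

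## 1 Introduction

Given $V=\{v_1,\dots,v_N\}\subset\mathbb R^d$, the $k$-means problem asks for a set $C$ of $k$ centers minimizing $\Phi(V,C)=\sum_i D(v_i,C)^2$, where $D$ is Euclidean distance. The $k$-means++ algorithm [AV07] starts from a uniformly random point. It then repeatedly adds a *$D^2$-sample*, which is $v_i$ with probability $D(v_i,C)^2/\Phi(V,C)$. In *$\varepsilon$-noisy* $k$-means++, an adaptive adversary may change each probability by a factor in $[1-\varepsilon,1+\varepsilon]$. The expected cost is still $O(\log k)\cdot OPT$ [GÖR23], and in fact at most $8(\ln k+2)\left(\frac{1+\varepsilon}{1-\varepsilon}\right)^4OPT$ [Sha26].

Shah and Jaiswal [SJ24] gave a quantum implementation that takes time, and hence QRAM calls, $\tilde O(\zeta^2k^2)$. They asked whether the dependence on the aspect ratio $\zeta$ can be improved, and how it trades off against the data size. We answer both questions for the number of calls in high dimension.

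**The model.** A dataset is *$\zeta$-bounded* if $1\le D(v_i,v_j)\le\zeta$ for all $i\ne j$ and $\|v_i\|\le\zeta$ for all $i$. The norm condition holds when the origin is a data point, which is the normalization of [SJ24] for their classical algorithm. The value $\zeta$ is known. A *call* is one use of either of the unitaries
$$|i\rangle|0\rangle\mapsto|i\rangle\,|v_i/\|v_i\|\rangle,\qquad |i\rangle|0\rangle\mapsto|i\rangle\,|\,\|v_i\|\,\rangle,$$
possibly inverted or controlled. The first prepares the amplitude encoding of $v_i$. Centers are output as indices.

**Theorem 1.** *Let $0<\varepsilon,\delta<1/2$ and $2\le k\le N/2$. There is a quantum algorithm that, on every $\zeta$-bounded dataset, makes*
$$\zeta k\cdot\mathrm{poly}\big(1/\varepsilon,\ \log(\zeta k/\delta)\big)$$
*calls, and whose output is within total variation distance $\delta$ of the output of an $\varepsilon$-noisy $k$-means++ process. In particular, $\tilde O(\zeta k)$ calls give an $O(\log k)$-approximation with probability $0.99$.*

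If the algorithm also has QRAM access to classical tables that it writes itself, its running time is $\tilde O(\zeta k(\zeta+k))\cdot\mathrm{polylog}(Nd)$.

The next result applies to all algorithms, whether or not they use $D^2$-sampling.

**Theorem 2.** *Let $\alpha\ge1$, $\zeta^2\ge401\alpha$, $k\ge300$ and $N\ge2k$. There is a dimension $d=N+O(\zeta^2k/\alpha)$ in which the following holds. Any quantum algorithm that, on $\zeta$-bounded datasets, outputs $k$ data points of cost at most $\alpha\cdot OPT$ with probability $0.9$ makes $\Omega(\zeta k/\sqrt\alpha)$ calls. This remains true if a call may also read, in superposition, an entry of $V$ or a partial sum of squares stored in the QRAM tree.*

**Dependence on $\zeta$ and $N$.** Take $\alpha=O(\log k)$ and $\zeta^2\ge401\alpha$. For large $k$ and in high dimension, the two theorems show that the call complexity of noisy $k$-means++, with constant $\varepsilon$, is $\tilde\Theta(\zeta k)$. This holds for every $N\ge2k$, so in this regime there is no tradeoff with the data size.

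The quantum $k$-means++ of [SJ24] uses QRAM only to estimate distances between pairs of data points. Our last result limits every algorithm of this kind.

**Theorem 3.** *Let $\alpha\ge1$, $\zeta^2\ge401\alpha$ and $k\ge300$. There are $N,d=O(\zeta^2k/\alpha)$ for which the following holds. Suppose a quantum algorithm sees the data only through the norms and the oracle $|i,j\rangle|0\rangle\mapsto|i,j\rangle|D(v_i,v_j)\rangle$. If, on $\zeta$-bounded datasets, it outputs $k$ data points of cost at most $\alpha\cdot OPT$ with probability $0.9$, then it makes $\Omega(\zeta k^{3/2}/\sqrt\alpha)$ oracle calls.*

### 1.1 Comparison with Previous Work

| Result | One call gives | Calls | Guarantee |
|---|---|---|---|
| [SJ24] | an amplitude encoding | $\tilde O(\zeta^2k^2)$ | $O(\log k)$ |
| [XCLJ23] | all $d$ coordinates of a point | $\tilde O(\sqrt{Nk})$ | $O(1)$, with $k\,\mathrm{polylog}\,N$ centers |
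| Theorem 1 | an amplitude encoding | $\tilde O(\zeta k)$ | $O(\log k)$ |
| Theorem 2 | an amplitude encoding, entry or partial sum | $\Omega(\zeta k/\sqrt\alpha)$ | $\alpha$ |
| Theorem 3 | an exact distance | $\Omega(\zeta k^{3/2}/\sqrt\alpha)$ | $\alpha$ |

Xue, Chen, Li and Jiang [XCLJ23] read the centers and store them in a classical nearest-neighbor structure. They also prove an $\Omega(\sqrt{Nk})$ lower bound in their model. The classical accelerations of [SAJ25, SAJ26] likewise work with explicit coordinates. In our model, reading a center costs a number of calls that grows with $d$. The difficulty in Theorem 1 is to avoid paying for each center in each comparison without ever learning the centers.

### 1.2 Related Work

Quantum versions of Lloyd's iterations are studied in [KLLP19, CDLT23]. They carry no approximation guarantee for the $k$-means cost.

The reuse of quantum states is the subject of shadow tomography. Making a threshold test gentle by adding exponential noise goes back to Aaronson and Rothblum [AR19] and Bădescu and O'Donnell [BO21], following the sparse vector technique of differential privacy. Our Lemma 3 is a version of this idea in which the damage is charged to individual states. The dimension-free shadow tomography of Jeronimo, Huang and Liu [JHL26], applied to a product state, estimates all overlaps within a list of states from polylogarithmically many copies of each. This already suggests a near-linear dependence on $k$. However, it spends calls on each of the up to $\zeta^2k$ points that rejection sampling examines, so it does not give $\zeta k$. We need states that survive being used inside Grover search.

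We also borrow swap-test fingerprints [BCWW01], polynomial designs [NW94], region growing [AP90], search by decreasing scales [KL04], exponential shifts [MPX13], and the logarithmic method [BS80]. The lower bounds use Ambainis's adversary method [Amb02]. The instance for Theorem 3, with common and rare clusters, resembles a classical one of Grunau and Rozhoň [GR20].

## 2 Quantum $k$-means++ with Reusable Centers

This section explains the ideas. The proof is in Appendices A–C.

A $D^2$-sample can be drawn by rejection. Propose a uniform point $v$ and a radius $r\in[0,\zeta]$ with $r^2$ uniform, and accept if no center is within distance $r$ of $v$. About $\zeta^2$ proposals suffice, of which about $r^2$ have radius near $r$. Grover search handles these with about $r$ tests. If a test at radius $r$ costs $\tilde O(\zeta/r)$ calls, *however many centers there are*, then each sample costs $\tilde O(\zeta)$ calls.

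**Removing the factor $k$.** We keep a pool of copies of each center and compare states by swap tests. A comparison whose answer is nearly certain leaves the pools intact. Only a comparison near its threshold does harm. With geometric noise on the threshold, a harmful comparison is no more likely than a clear "yes". Renewing two pools after each "yes" therefore keeps all pools usable.

**Reaching precision $r$ with $\zeta/r$ calls.** Swap tests on the original states would need $(\zeta/r)^2$ copies. Instead we subtract a nearby center coherently and magnify the difference, which costs $\tilde O(\zeta/r)$ calls. A tree on the centers leads each point, scale by scale, to a suitable center to subtract.

**Surviving Grover search.** Here the comparisons run in superposition, so we never see which pools were harmed. Moreover, one proposal could be borderline for all $k$ centers. We use two more kinds of noise. Independent shifts of the centers' thresholds confine the harm from each proposal to polylogarithmically many pools. A common shift of all radii ensures that a proposal capable of doing harm is at least as likely to be found by the search. Once it is found, we identify the pools it could have harmed and renew them.

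**Algorithm 1** ($k$-means++ with reusable centers)

1. Let $C$ consist of one uniformly random point, and build its routing tree.
2. While $|C|<k$:
   - Draw fresh blocks of $1,2,4,\dots$ proposals and apply Algorithm 2 (Appendix C.4) to each, until it returns a nonempty set.
   - Add the point of the earliest returned proposal to $C$, and update the routing trees.
3. Return $C$.

## 3 Lower Bounds

Both lower bounds hide $\Theta(k)$ search problems in the data, so that any good clustering reveals most of their answers. In Theorem 2, each problem is to locate one flipped sign among $\Theta(\zeta^2/\alpha)$ coordinates. In Theorem 3, it is to locate an isolated point among $\Theta(\zeta^2/\alpha)$ points. Each of the other points belongs to one of $\Theta(k)$ common clusters, and recognizing this from distances costs a further factor $\sqrt k$. The proofs are in Appendix D.

## 4 Conclusion and Future Work

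In high dimension, $\tilde\Theta(\zeta k)$ QRAM calls are necessary and sufficient for noisy $k$-means++. Our algorithm still compares stored states pair by pair, and its polylogarithmic factors are large. We leave open whether $\tilde O(\zeta k)$ running time is possible, and what the call complexity is when the dimension is small.

## A Preliminaries

Set $\lambda=\lceil C_0\log(\zeta k/(\varepsilon\delta))\rceil\ge10$ for a large absolute constant $C_0$. From now on, $\tilde O$ hides factors $\mathrm{poly}(\lambda/\varepsilon)$. A quantity is *negligible* if it is at most $2^{-\lambda}\,\mathrm{poly}(\zeta,k,\lambda/\varepsilon)$ for a fixed polynomial. For large $C_0$, the negligible errors below sum to less than $\delta$. Arithmetic on real numbers is treated as exact.

We compare the real run with an *ideal run*, in which some operations are replaced and which stops at the first of a list of bad events. Suppose each replacement has negligible effect on the states occurring in the ideal run, and the bad events have negligible probability there. Then the two outputs are negligibly far apart, by the usual hybrid argument.

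We use three standard facts.

- **Fixed-point amplification** [YLC14]. Suppose a unitary maps $|0\rangle$ to a state whose component in a known subspace has norm at least $a$. Then $O(\lambda/a)$ uses of it and its inverse prepare the normalized component, up to a phase and error $2^{-\lambda}$.
- **Grover search.** If exactly one of $n$ items is marked, $O(\sqrt n)$ uses of the phase oracle find it with probability at least $1/2$.
- **Chernoff bound.** A sum of independent bits with total mean at most $x/6$ is at least $x$ with probability at most $2^{-x}$.

A variable $g$ is *geometric* if $\Pr[g\ge j]=2^{-j}$ for $j=0,1,2,\dots$.

**Lemma 1.** *In each of $T$ rounds, a value $g^*\in\mathbb Z\cup\{\infty\}$ is chosen adaptively, and then a fresh geometric $g$ is drawn. A counter, initially zero, is incremented if $g=g^*$ and reset to zero if $g>g^*$. It reaches $\lambda$ with probability at most $T2^{-\lambda}$.*

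*Proof.* Given the past and the event $g\ge g^*$, an increment has probability at most $1/2$. So from any fixed round, the next $\lambda$ rounds with $g\ge g^*$ are all increments with probability at most $2^{-\lambda}$. Take a union bound over the starting round. ∎

## B Reusable Comparisons

For pure states let $\Delta(\phi,\psi)=\sqrt{1-|\langle\phi|\psi\rangle|^2}$. The swap test finds the pair antisymmetric with probability $\Delta^2/2$.

Fix a *margin* $\gamma\in(0,1)$ and a *wear limit* $W$. Take the least prime $q\ge\max(64\lambda/\gamma^4,\ 16W\lambda/\gamma^2)$. A *pool* of $\psi$ consists of $q^2$ copies of $\psi$, indexed by $\mathbb F_q^2$. A copy is *intact* if it is exactly in the state $\psi$. To *renew* a pool is to discard it and prepare it again.

A *label* is a polynomial $f$ over $\mathbb F_q$ of degree less than $\lambda$. In each pool it *owns* the $q$ copies $(x,f(x))$. There are at least $2^\lambda$ labels, and two labels share fewer than $\lambda$ copies of a pool.

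The *test* with label $f$ and threshold $\tau\ge0$ acts on two pools and an answer qubit. It pairs up the copies owned by $f$ and performs the $q$ swap tests coherently. It flips the answer to "yes" if the antisymmetric fraction is at most $\tau^2/2+\gamma^2/4$, and then uncomputes the swap tests. This unitary is its own inverse. We call the test *close* if $\Delta\le\tau$, *far* if $\Delta>\tau+\gamma$, and *ambiguous* otherwise.

**Lemma 2.** *In each of the two pools, declare at most $W$ labels other than $f$ to be worn. Consider any state of the whole computer in which every copy in these pools is intact unless a worn label owns it. On this state, a close test is within $2e^{-\lambda}$ of simply flipping the answer qubit. A far test is within $2e^{-\lambda}$ of doing nothing.*

*Proof.* At most $2W\lambda\le\gamma^2q/8$ of the pairs contain a copy owned by a worn label. The other pairs give independent outcomes with mean $\Delta^2/2$. Complete these outcomes to $q$ independent bits of that mean. The average of these bits differs from the observed fraction by at most $\gamma^2/8$.

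For a close or far test, $\Delta^2/2$ is at least $\gamma^2/4$ away from the cutoff. A wrong answer therefore requires a one-sided deviation of $\gamma^2/8$. By Hoeffding's inequality, this has probability at most $e^{-q\gamma^4/32}\le e^{-2\lambda}$. So the component with the wrong answer has norm at most $e^{-\lambda}$. ∎

**Lemma 3 (comparator).** *There is a procedure that stores states and answers $\mathrm{poly}(\zeta,k,\lambda/\varepsilon)$ adaptive questions $(\phi,\psi,\tau)$ about them. Except with negligible probability, "yes" implies $\Delta(\phi,\psi)\le\tau+\gamma$ and "no" implies $\Delta(\phi,\psi)>\tau$. It prepares $\mathrm{poly}(\lambda/\gamma)$ copies of a state when the state is stored, and again after each "yes" involving it. A "no" requires no new copies.*

*Proof.* Keep a pool for each stored state, with margin $\gamma'=\gamma/\lambda$ and $W=\lambda$. For each question, draw a geometric $g$, run the test with a new label and threshold $\tau+g\gamma'$, and measure the answer. After a "yes", renew both pools. The event $g\ge\lambda$ is bad and has negligible probability.

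Let $g^*$ be the integer with $\tau+g^*\gamma'<\Delta\le\tau+(g^*+1)\gamma'$. The test is close if $g>g^*$, far if $g<g^*$, and ambiguous if $g=g^*$.

In the ideal run, close and far tests are replaced by their answers. Only ambiguous tests then touch the pools, and we declare their labels worn. A pool gains a worn label only when $g=g^*$, and it is renewed when $g>g^*$. By Lemma 1, no pool reaches $\lambda$ worn labels, except with negligible probability. So Lemma 2 justifies every replacement.

In the ideal run, "yes" excludes a far test, so $\Delta\le\tau+(g+1)\gamma'\le\tau+\gamma$. Likewise "no" excludes a close test, so $\Delta>\tau$. ∎

## C Quantum $k$-means++ (proof of Theorem 1)

We use the parameters
$$\eta=\varepsilon/\lambda,\qquad r_\ell=\zeta e^{-\eta\ell},\qquad L_0=\lceil(\ln\zeta)/\eta\rceil+2,\qquad L=L_0+\lambda,$$
$$K=16L\ln k+8,\qquad B=2K/\eta,\qquad \mu=\frac{\eta}{4\lambda},\qquad\gamma=\frac{\mu}{36(L+1)},$$
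$$w=100\lambda,\qquad m=(L+1)(\lambda+1).$$
Note that $r_L\ge1/2$ and $r_{\ell+\lambda}\ge r_\ell/2$.

### C.1 Magnified differences

For data points $v,a$ and a scale $R>0$, let $\phi_{a,R}(v)\in\mathbb R^{1+d}$ be the normalization of $(1,(v-a)/R)$.

**Lemma 4.** *(i) The state $\phi_{a,R}(v)$ can be prepared, up to a phase and error $2^{-\lambda}$, with $O(\lambda(1+\zeta/R))$ calls, controlled on the indices of $v$ and $a$.*

*(ii) If $\|v-a\|,\|c-a\|\le bR$, then*
$$\frac{D(v,c)}{1+b^2}\le R\cdot\Delta\big(\phi_{a,R}(v),\phi_{a,R}(c)\big)\le D(v,c).$$

*Proof.* (i) The vector $(R,v-a)$ is a linear combination of three unit vectors that we can prepare. The coefficients are $R$, $\|v\|$ and $-\|a\|$, and the vector has norm at least $R$. The standard circuit for a linear combination of unitaries produces it with amplitude at least $R/(R+2\zeta)$, using $O(1)$ calls. Apply fixed-point amplification.

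(ii) With $x=(v-a)/R$ and $y=(c-a)/R$,
$$\Delta^2=\frac{\|x-y\|^2+\|x\|^2\|y\|^2-\langle x,y\rangle^2}{(1+\|x\|^2)(1+\|y\|^2)}.$$
Now $\|x\|^2\|y\|^2-\langle x,y\rangle^2=\|x\|^2\|y-x\|^2-\langle x,y-x\rangle^2$, which lies between $0$ and $\|x\|^2\|x-y\|^2$. Both bounds follow. ∎

In the ideal run, each preparation is replaced by a unitary that is exact on $|0\rangle$, up to a phase, and is $O(2^{-\lambda})$-close to the real one in operator norm.

### C.2 Routing trees

A *node* $u$ has a level $\ell\in\{0,\dots,L\}$, an ordered list $S_u$ of centers, and an *anchor* $a_u\in V$. A *pair* is $(u,c)$ with $c\in S_u$. Define
$$\phi_u(v)=\phi_{a_u,Br_\ell}(v),\qquad\sigma_u(v,c)=B\cdot\Delta(\phi_u(v),\phi_u(c)).$$
A copy of $\phi_u(v)$ costs $\tilde O(\zeta/r_\ell)$ calls, which is always $\tilde O(\zeta)$.

Call $v$ *local* to $u$ if $\|v-a_u\|\le Kr_\ell$. If $v$ and $c$ are both local, Lemma 4 with $b=\eta/2$ gives
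$$\sigma_u(v,c)\le D(v,c)/r_\ell\le(1+\eta^2/4)\,\sigma_u(v,c).\tag{1}$$
From now on, thresholds and the margin $\gamma$ refer to $\sigma$. They are divided by $B$ before being used in Appendix B.

A *routing tree* for a set $S$ of centers has the following properties.

- **(T1)** The root has level $0$ and its list contains exactly $S$. Every member of $S_u$ is local to $u$.
- **(T2)** At a node $u$ of level $\ell<L$, the list is divided into consecutive segments, each with its own child of level $\ell+1$. Let $c$ lie in a segment with child $u'$; we call $u'$ the child of $(u,c)$. Then $\|c-a_{u'}\|\le(K/2-2)r_\ell$. Moreover, $S_{u'}$ contains every member of this or a later segment that is within $3r_\ell$ of $c$.
- **(T3)** The lists at each level have total length at most $e|S|$.

Every data point is local to a root, since $r_0=\zeta$.

**Lemma 5.** *Given correct comparator answers, a routing tree for $S$, with $|S|\le k$, can be built with $\tilde O(\zeta|S|)$ calls and $\tilde O(|S|^2)$ questions.*

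*Proof.* At each node $u$, store $\phi_u(c)$ in the comparator for all $c\in S_u$. We ask questions with threshold $3$. By (1), "no" implies distance greater than $3r_\ell$, and "yes" implies distance at most $4r_\ell$.

Let $\ell<L$, and let $Y$ be the set of members of $S_u$ not yet placed in a segment. Pick $a\in Y$ and set $E_0=\{a\}$. To form $E_{j+1}$ from $E_j$, compare each $y\in Y\setminus E_j$ with the members of $E_j$, and add $y$ at its first "yes". Stop at the first $j$ with $|E_{j+1}|\le(1+1/L)|E_j|$. Make $E_j$ the next segment, and give it a child with members $E_{j+1}$ and anchor $a$. Repeat until $Y$ is empty.

Since $(1+1/L)^j\le k$, we have $j\le2L\ln k$. So $E_j$ lies within $4jr_\ell\le(K/2-2)r_\ell$ of $a$. Also, $E_{j+1}$ lies within $4(j+1)r_\ell\le Kr_{\ell+1}$ of $a$. Every point of $Y$ within $3r_\ell$ of $E_j$ belongs to $E_{j+1}$. This gives (T1) and (T2).

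The total length grows by a factor of at most $1+1/L$ per level, which gives (T3). Node $u$ receives at most $2|S_u|$ "yes" answers and asks $\tilde O(|S_u|^2)$ questions. The costs follow from Lemma 3. ∎

We keep $C$ partitioned into groups whose sizes are distinct powers of two, with one tree per group. A new center forms a group of its own, and groups of equal size are merged and their tree is rebuilt. Each center takes part in $O(\log k)$ builds. So all the trees together cost $\tilde O(\zeta k)$ calls.

A *walk* of a data point $v$ starts at the root of each tree. At a node $u$ of level $\ell$, it receives an answer for each $c\in S_u$ in order. At the first "yes", it *passes level $\ell$* and, if $\ell<L$, moves to the child of that pair. If all answers are "no", it ends in that tree. The walk as a whole passes a level if it does so in some tree.

The walk is *legal* if every "yes" has $\sigma_u(v,c)\le1+\eta/2$ and every "no" has $\sigma_u(v,c)>1$. Let $h(v)$ be the largest $\ell\ge0$ with $D(v,C)\le r_\ell$, and let $h(v)=\infty$ for $v\in C$.

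**Lemma 6.** *Let $0\le\ell\le L$. Every legal walk of $v$ passes level $\ell$ if $\ell\le h(v)$. No legal walk passes it if $\ell\ge h(v)+2$.*

*Proof.* Suppose $v$ is local to a node $u$ of level $\ell$ and receives "yes" at $c$. By (1),
$$D(v,c)\le(1+\eta^2/4)(1+\eta/2)r_\ell\le e^\eta r_\ell\le2r_\ell.$$
By (T2), $v$ is then within $(K/2)r_\ell\le Kr_{\ell+1}$ of the child's anchor. So $v$ is local to every node it visits, and passing level $\ell$ implies $h(v)\ge\ell-1$.

For the other direction, let $c^*$ be a nearest center, and follow the walk in its tree. Suppose the walk is at a node $u$ of level $\ell\le h(v)$ with $c^*\in S_u$. By (1), $\sigma_u(v,c^*)\le1$. So a "yes" occurs at some $c$ no later than $c^*$, and the level is passed. Also $D(c,c^*)\le3r_\ell$, so by (T2) the child contains $c^*$. Induction completes the proof. ∎

A *checked walk* stores $\phi_u(v)$ at each node that it visits, and takes its answers from the comparator with threshold $1$. It is legal. It receives at most one "yes" per node, so it costs $\tilde O(\zeta)$ calls.

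### C.3 $D^2$-sampling from proposals

A *proposal* $t$ consists of a uniform index $i_t\in[N]$ and an independent level $\ell_t\in\{0,\dots,L_0\}$, with $\Pr[\ell_t\ge\ell]=e^{-2\eta\ell}$ for $0\le\ell\le L_0$. Its *slack*, which the algorithm does not know, is
$$s_t=h(v_{i_t})+1-\ell_t.$$
For $0\le g<\lambda$, Lemma 6 says that a legal walk of $v_{i_t}$ passes level $\ell_t+g$ if $g<s_t$, and does not pass it if $g>s_t$.

Put $p_i=D(v_i,C)^2/(N\zeta^2)$ and $p=\sum_ip_i$. At least $N/2$ points lie outside $C$, so $1/(2\zeta^2)\le p\le1$. For $v_i\notin C$ and $h=h(v_i)$, we have $h+2\le L_0$ and $e^{-2\eta(h+1)}<Np_i\le e^{-2\eta h}$. Therefore
$$e^{-4\eta}p_i\le\Pr[i_t=i,\ s_t<0]\le\Pr[i_t=i,\ s_t\le0]\le p_i,\qquad\Pr[s_t<\lambda]\le e^{2\eta\lambda}p\le3p.\tag{2}$$
These bounds also hold for $v_i\in C$, where the slack is infinite.

Call a subset $A$ of a block *valid* if $\{t:s_t<0\}\subseteq A\subseteq\{t:s_t\le0\}$.

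**Lemma 7.** *Suppose a valid set is returned for every block, chosen in any manner. Then a round of Algorithm 1 selects $v_i$ with probability in $(1\pm\varepsilon)p_i/p$.*

*Proof.* View the blocks as pieces of one infinite independent sequence. If proposal $t$ is selected, then $s_t\le0$ and no earlier slack is negative. Summing over $t$ and using (2), the probability of selecting $v_i$ is at most $p_i/(e^{-4\eta}p)$.

Conversely, $t$ is selected whenever $s_t<0$ and all earlier slacks are positive. This gives the lower bound $e^{-4\eta}p_i/p$. Finally, $e^{\pm4\eta}\in[1-\varepsilon,1+\varepsilon]$. ∎

### C.4 Searching a block

Whenever a tree is built, we also prepare a *search pool* of $\phi_u(c)$ for each of its pairs. These pools are separate from those of the comparator. They have margin $\gamma$ and wear limit $W=w\lambda+m$.

For each block, draw independent exponential variables $X_{u,c}$ of mean $\mu$, and set $\tau_{u,c}=1+X_{u,c}$. Then draw one geometric $g$.

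For a data point $v$, call the pair $(u,c)$ *close* if $\sigma_u(v,c)\le\tau_{u,c}$, *far* if $\sigma_u(v,c)>\tau_{u,c}+\gamma$, and *ambiguous* otherwise. Define reachable nodes and live pairs recursively:

- Roots are *reachable*.
- A pair $(u,c)$ is *live* if $u$ is reachable, the pair is not far, and no earlier pair of $u$ is close.
- The child of a live pair is reachable.

**Audits.** An *audit* of $v$ uses the comparator to find the live pairs. It visits the roots. At a visited node $u$, it stores $\phi_u(v)$ and scans $S_u$ in order, asking about each pair with threshold $\tau_{u,c}+\gamma$. After a "yes" it does three things:

1. It *marks* the pair.
2. It schedules the child for a visit, unless it has already done so.
3. It asks again with threshold $\tau_{u,c}-\gamma$. A second "yes" ends the scan of $u$.

**Lemma 8.** *Assume the comparator is correct. An audit marks every live pair. For fixed $v$, except with negligible probability over the $X_{u,c}$, each tree has at most $m$ live pairs and every possible audit marks at most $m$ of its pairs.*

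*Proof.* A pair that is not far gets a first "yes" when it is scanned, and a scan ends early only at a close pair. By induction on the level, every live pair is marked.

Call a pair *firm* if $\sigma_u(v,c)\le\tau_{u,c}-\gamma$. Consider the following exploration of a tree from its root. At each explored node, scan up to and including the first firm pair. *List* each scanned pair with $\sigma_u(v,c)\le\tau_{u,c}+2\gamma$, and explore its child if that child is new. Marked pairs satisfy this inequality, and an audit never scans beyond a firm pair. So all marked pairs, and all live pairs, are listed.

Each scanned pair has a fresh variable $X_{u,c}$. By memorylessness, a listed pair fails to be firm with conditional probability at most
$$1-e^{-3\gamma/\mu}\le\frac1{12(L+1)}.$$

Link each listed firm pair to the listed pair through which its node was first reached. A node has at most one listed firm pair, so the listed pairs split into chains of length at most $L+1$. Every chain starts with a non-firm pair, except possibly one at the root.

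If $m=(L+1)(\lambda+1)$ pairs are listed, then at least $\lambda$ of the first $m$ are therefore not firm. Their number is dominated by a binomial variable of mean $(\lambda+1)/12\le\lambda/6$. So this has probability at most $2^{-\lambda}$. ∎

An audit with at most $m$ marks per tree costs $\tilde O(\zeta)$ calls.

**The phase oracle.** For a proposal $t$, let $U_t$ be the circuit that runs a walk of $v_{i_t}$ coherently, keeping all the answers. For each tree and each level $\ell=0,\dots,\ell_t+g$, it does the following.

1. Controlled on the current node $u$, it prepares a *probe pool* of $\phi_u(v_{i_t})$ in a new register.
2. For each pair $(u,c)$ of this level in order, it tests the probe pool against the search pool of $(u,c)$ with threshold $\tau_{u,c}$. The test is controlled on $u$ being the current node and on no "yes" having occurred there yet. Its label is unique to the tuple (block, $t,u,c$).

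Let $Z$ apply the phase $-1$ if the recorded walk does not pass level $\ell_t+g$. Set $F_t=U_t^\dagger ZU_t$. Every application of $F_t$ uses a fresh workspace.

We apply $F_t$ controlled on $t$, over proposals that share one value of $\ell_t$. The preparation in step 1 is done once per tree and level, with the anchor held in a register, and the tests make no calls. So for $g<\lambda$, one application costs $\tilde O(\zeta/r_{\ell_t})$ calls.

**Algorithm 2** (search of one block)

1. Draw the thresholds $\tau_{u,c}$, and then $g$.
2. For each $\ell\le L_0$, repeat $6w\lambda$ times:
   - Keep each proposal with $\ell_t=\ell$ independently with probability $1/w$.
   - If any are kept, run Grover search for one marked item on them, with phase oracle $F_t$. Call the measured proposal a *candidate*.
3. Audit the point of each candidate, and renew the search pools of all marked pairs.
4. Return the candidates $t$ whose checked walk does not pass level $\ell_t$.

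For the analysis, we declare labels worn at the start of step 2. Whenever $s_t=g$ and $(u,c)$ is live and ambiguous for $v_{i_t}$, the label of (block, $t,u,c$) becomes worn in the search pool of $(u,c)$. It stays worn until that pool is renewed. Let $\mathcal H$ be the subspace in which every copy in a search pool is intact unless a worn label owns it.

**Lemma 9.** *Suppose that $g<\lambda$, that all $X_{u,c}\le\mu\lambda$, that each search pool has at most $W$ worn labels, and that $v_{i_t}$ has at most $m$ live pairs per tree. On $\mathcal H$ with a fresh workspace, $F_t$ is negligibly close to*

- *the identity, if $g<s_t$;*
- *minus the identity, if $g>s_t$;*
- *a unitary acting only on the workspace and on copies owned by worn labels, if $g=s_t$.*

*Proof.* Obtain $U_t^\circ$ from $U_t$ as follows. Make the preparations exact. Keep the tests that are both live and ambiguous. Replace each close test by a flip of its answer qubit, under the same controls. Delete all other tests.

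Call a record of answers *possible* if it has "yes" at each executed close test and "no" at each executed far test. Along a possible record, every visited node is reachable and every executed ambiguous test is live. A possible record is a legal walk, since $1\le\tau_{u,c}$ and $\tau_{u,c}+\gamma\le1+\eta/2$.

Number the steps of the circuit, each being one preparation or one test. Let $\mathcal G_j$ be the span of the states with these two properties:

- The answer qubits of the first $j$ steps hold a possible record.
- All copies in the search pools, and in the probe pools that this record prepares in the first $j$ steps, are intact. The exceptions are copies owned by worn labels or by labels of the kept tests of $U_t^\circ$.

All other registers are unconstrained, so $\mathcal G_j\subseteq\mathcal G_{j-1}$.

We claim that the real and ideal versions of step $j$, and also their inverses, are negligibly close on $\mathcal G_{j-1}$. For a preparation this holds in operator norm. For a test, treat each record separately, since distinct records are orthogonal and the test preserves them. A test that is not executed, or is kept, is the same in both circuits. Any other test is close or far, and Lemma 2 applies to it. Indeed, its probe pool has at most $m\le W$ exceptional labels. Its search pool is used by no other test of $U_t$, and so has at most $W$. Its own label is not exceptional.

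Starting from $\mathcal H$ with a fresh workspace, the ideal circuit is in $\mathcal G_j$ after $j$ steps. The phase $Z$ preserves the last of these subspaces. The inverse of ideal step $j$ maps $\mathcal G_j$ into $\mathcal G_{j-1}$, because it changes only registers that $\mathcal G_{j-1}$ leaves unconstrained. So the claim applies at every step of the forward and backward passes. Hence $F_t$ is negligibly close to $U_t^{\circ\dagger}ZU_t^\circ$.

If $g\ne s_t$, Lemma 6 shows that $Z$ gives the same sign to all possible records, and the operator acts as that sign. If $g=s_t$, every kept test has a worn label. Then $U_t^\circ$ acts only on the workspace and on copies owned by worn labels. ∎

### C.5 Proof of Theorem 1

In the ideal run, the comparator is the ideal one of Lemma 3, and each $F_t$ is replaced by the operator given in Lemma 9. These operators preserve $\mathcal H$, so the search pools always remain in $\mathcal H$. Besides the bad events of the comparator, we have the following four kinds.

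**Irregular blocks.** By (2), the first block of size at least $2\lambda/p$ contains a negative slack except with probability $e^{-\lambda}$. In that case it ends the round. So we may assume that all blocks have size at most $4\lambda/p\le8\lambda\zeta^2$.

Such a block has, in expectation, at most $12\lambda$ proposals with $s_t<\lambda$, and at most $8\lambda r_\ell^2$ proposals of level $\ell$. By the Chernoff bound, except with negligible probability:

- at most $w$ proposals have $s_t<\lambda$;
- for every $\ell$, at most $200\lambda r_\ell^2$ proposals have level $\ell$.

**Unlucky thresholds.** Except with negligible probability, $g<\lambda$, all $X_{u,c}\le\mu\lambda$, and the bounds of Lemma 8 hold for every proposal of the block.

**Missed proposals.** Fix $t$ with $s_t<g$. At most $w-1$ other proposals have slack at most $g$. In one repetition of step 2, with probability at least $\frac1w(1-\frac1w)^{w-1}\ge\frac1{ew}$, the proposal $t$ is kept and none of these others is. The ideal oracle is then exactly the phase oracle marking $t$, and Grover search finds $t$ with probability at least $1/2$. So $t$ fails to become a candidate with probability at most $e^{-\lambda}$.

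**Excess wear.** Fix a search pool $(u,c)$. For each block define
$$g^*=\min\{s_t:(u,c)\text{ is live for }v_{i_t}\},$$
with $g^*=\infty$ if there is no such $t$. This value is determined before $g$ is drawn.

- If $g<g^*$, the pool gains no worn label.
- Otherwise it gains at most $w$, one for each proposal with $s_t=g$.
- If $g>g^*$, the minimizing proposal becomes a candidate. Its audit marks $(u,c)$, and the pool is renewed at the end of the block.

By Lemma 1, except with negligible probability, fewer than $\lambda$ blocks with $g=g^*$ occur between renewals. So the pool never has more than $w\lambda\le W$ worn labels, counting those of the current block.

**Correctness.** Until a bad event occurs, the hypotheses of Lemma 9 hold. So the real and ideal runs are negligibly far apart.

In the ideal run, every proposal with $s_t<0$ has $s_t<g$ and is therefore a candidate. By Lemma 6, step 4 of Algorithm 2 returns a valid set. If a bad event occurs, continue the ideal run by returning $\{t:s_t<0\}$ for the current block and all later ones. By Lemma 7, this completed run is an $\varepsilon$-noisy $k$-means++ process. Its output is within distance $\delta$ of the real output.

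For constant $\varepsilon$ and $\delta=1/200$, the approximation guarantee follows from [GÖR23] and Markov's inequality.

**Number of calls.** In one block, each Grover search at level $\ell$ makes $\tilde O(r_\ell)$ applications of $F_t$, at $\tilde O(\zeta/r_\ell)$ calls each. There are $\tilde O(1)$ searches, and hence $\tilde O(1)$ candidates. Each candidate needs an audit, a checked walk and $\tilde O(1)$ renewals, which cost $\tilde O(\zeta)$ calls in total.

There are $O(\lambda)$ blocks per round and $k-1$ rounds. The trees and their initial pools cost $\tilde O(\zeta k)$ calls. The total is thus $\tilde O(\zeta k)$ unless a bad event occurs, and the algorithm aborts if it would exceed this budget. ∎

**Running time.** One application of $F_t$ uses $\tilde O(k)$ tests besides its preparations, and a block has $\tilde O(\zeta)$ applications. Writing the tables of proposals takes $\tilde O(\zeta^2)$ steps per block. Audits and checked walks ask $\tilde O(k)$ questions per block, and building the trees asks $\tilde O(k^2)$ in total. With QRAM access to the tables, this gives the time $\tilde O(\zeta k(\zeta+k))\cdot\mathrm{polylog}(Nd)$ stated in the introduction.

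## D Lower Bounds (proofs of Theorems 2 and 3)

We use the following direct-sum form of the adversary method.

**Lemma 10.** *Let $x$ be a random input with associated bits $b_1(x),\dots,b_\kappa(x)$. For each $j$, let $y^j$ be a random input such that $b_j(y^j)\ne b_j(x)$ and $(x,y^j)$ has the same distribution as $(y^j,x)$. Suppose that the queries answered differently by $x$ and $y^j$ lie in $Q_j(x,y^j)\cup Q_j(y^j,x)$. Suppose also that, for every query $e$ and input $z$,*
$$\sum_j\Pr[e\in Q_j(x,y^j)\mid x=z]\le A_1,\qquad\sum_j\Pr[e\in Q_j(x,y^j)\mid y^j=z]\le A_2.$$
*Then a quantum algorithm that guesses the $\kappa$ bits with at most $\kappa/5$ expected errors makes at least $\kappa/(40\sqrt{A_1A_2})$ queries.*

*Proof.* Let $\psi_x$ be the purified state of the algorithm on input $x$, and let $\Psi=\sum_j\mathbb E|\langle\psi_x|\psi_{y^j}\rangle|$. Initially $\Psi=\kappa$. Let $P_j$ project the query register onto $Q_j(x,y^j)$. By the symmetry of $(x,y^j)$ and Cauchy–Schwarz, one query changes $\Psi$ by at most
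$$4\sum_j\mathbb E\big[\|P_j\psi_x\|\,\|P_j\psi_{y^j}\|\big]\le4\Big(\sum_j\mathbb E\|P_j\psi_x\|^2\Big)^{1/2}\Big(\sum_j\mathbb E\|P_j\psi_{y^j}\|^2\Big)^{1/2}\le4\sqrt{A_1A_2}.$$
Let $\epsilon_j(x)$ be the probability that guess $j$ is wrong on input $x$. At the end, $|\langle\psi_x|\psi_{y^j}\rangle|\le\sqrt{\epsilon_j(x)}+\sqrt{\epsilon_j(y^j)}$. By concavity, $\Psi\le2\kappa\sqrt{1/5}<0.9\kappa$. ∎

### D.1 Proof of Theorem 2

**The instance.** Let $\kappa=\lfloor k/3\rfloor$, $\theta^2=100\alpha$ and $M=\lfloor(\zeta^2-1)/(2\theta^2)\rfloor\ge2$. Form $2\kappa$ *groups* $(j,\beta)$, for $j\in[\kappa]$ and $\beta\in\{0,1\}$, each with two *cells*. Distribute the $N$ points evenly among the cells. Each cell has at least $n=\lfloor N/(4\kappa)\rfloor\ge1$ points, and $N\le8\kappa n$.

Each point has a private coordinate, equal to $1/\sqrt2$. Each group has $M$ coordinates of its own, on which its points equal $\theta$. All other entries are zero. The hidden input consists of independent uniform values $x_j=(\beta_j,m_j)\in\{0,1\}\times[M]$. For each $j$, we negate the $m_j$-th group coordinate of every point in the second cell of group $(j,\beta_j)$.

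Each $j$ thus has three *classes*: the two cells of group $(j,\beta_j)$, and the whole of the other group. Squared distances are $1$ within a class, $1+4\theta^2$ between the two cells of a split group, and $1+2M\theta^2\le\zeta^2$ between groups. Squared norms are $1/2+M\theta^2$. So the dataset is $\zeta$-bounded.

**Simulating calls.** The magnitudes of the entries do not depend on $x$, so neither do the norms or the partial sums of squares. State preparation can be implemented as a fixed unitary followed by sign flips. Hence every permitted call can be simulated with $O(1)$ queries of the form "is $x_j=(\beta,m')$?".

**Decoding.** Placing a center at the common part of each class shows that $OPT\le N/2$. Suppose an $\alpha$-approximate output leaves $U$ classes without a center. Then $U\cdot400\alpha n\le\alpha N/2$, so $U\le\kappa/100$. At most $k-(3\kappa-U)\le U+2$ classes contain two or more centers.

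Guess $\beta_j=0$ exactly when both cells of group $(j,0)$ contain a center. This guess is correct whenever each class of $j$ contains exactly one center. So at most $2U+2\le0.04\kappa$ guesses are wrong. Allowing for the failure probability, the expected number of errors is at most $0.14\kappa$.

**The adversary.** Take $b_j(x)=\beta_j$. Obtain $y^j$ by flipping $\beta_j$ and resampling $m_j$. Let $Q_j(x,y^j)$ consist of the single query about $j$ that $x$ answers positively. Then Lemma 10 applies with $A_1=1$ and $A_2=1/M$. It gives $\Omega(\kappa\sqrt M)=\Omega(\zeta k/\sqrt\alpha)$ calls. ∎

### D.2 Proof of Theorem 3

**The instance.** Let $k'=\lfloor k/101\rfloor$, $\kappa=k-k'$ and $M=\lfloor\zeta^2/(100\alpha)\rfloor$. There are $\kappa$ groups of $2M$ points, each divided into two halves. In group $j$, one uniformly random point is *isolated* and has a color of its own. Every other point independently receives one of $k'$ common colors, uniformly at random. Using orthonormal vectors for the points and the colors, set
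$$v_i=\big(\mathbf e_i+\sqrt{\zeta^2-1}\,\mathbf e_{\mathrm{color}(i)}\big)/\sqrt2.$$
Distinct points are at distance $1$ if they share a color, and at distance $\zeta$ otherwise. All norms equal $\zeta/\sqrt2$. There are at most $k$ colors, so $OPT\le N/2=\kappa M$.

**Decoding.** Let $b_j$ indicate which half of group $j$ contains its isolated point. Suppose an $\alpha$-approximate output omits $U$ isolated points. Then $U\zeta^2\le\alpha\kappa M$, so $U\le\kappa/100$. The output contains at most $k'+U$ points that are not isolated.

Guess $b_j$ from any output point in group $j$, and guess arbitrarily if there is none. At most $2U+k'\le0.03\kappa$ guesses are wrong. The expected number of errors is therefore at most $0.13\kappa$.

**The adversary.** Let $i$ be the isolated point of group $j$ in $x$. Obtain $y^j$ by giving $i$ a uniformly random common color and isolating a uniformly random point of the other half. The pair $(x,y^j)$ is symmetric in distribution.

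Let $Q_j(x,y^j)$ consist of the distance queries between $i$ and the other points that share its color in $y^j$. Together with $Q_j(y^j,x)$, this covers every distance that changes.

Fix a query, which has two endpoints. Given $x$, it can lie in $Q_j$ for at most two values of $j$, and for each of them the new color matches with probability at most $1/k'$. So $A_1=2/k'$. Given $y^j$, the point $i$ is uniform in one half of group $j$, and each endpoint lies in only one group. So $A_2=2/M$.

Lemma 10 now gives $\Omega(\kappa\sqrt{k'M})=\Omega(\zeta k^{3/2}/\sqrt\alpha)$ calls. ∎
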